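# Sharp Average-Depth Approximation Rates for Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with a readout at every layer need not run to the same depth on every input. We determine its approximation rates when each input stops separately and the cost is the average depth $T$. Let $g$ bound the pointwise $s$-Hölder constant of a bounded target on $[0,1]^d$. We construct one ReLU network of fixed width, with parameters in $[-1,1]$, whose layers each return an approximation and a guaranteed pointwise error bound. Stopping on this bound gives $L^p$ error $C\|g\|_{L^q}T^{-2s/d}$ for every $T\ge2$, where $1/q=1/p+3s/d$. A common depth requires instead the Sobolev relation $1/q=1/p+s/d$. For every $g$ we prove a matching lower bound, valid for arbitrary real weights. In particular, singularities on a set of box dimension below $2d/3$ do not slow uniform approximation. For a general input distribution, the Rényi dimension of order $2/3$ replaces $d$. Finally, if the network may be rebuilt for each budget, the sharp norm for uniform approximation is a strictly weaker Lorentz norm. Keeping the earlier layers fixed can therefore cost an unbounded factor.

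## 1. Introduction

Adaptive methods in scientific computing refine a mesh near singularities and leave it coarse elsewhere. Nonlinear approximation theory measures the gain. With $K$ adaptively chosen cells, the $L^p$ rate $K^{-s/d}$ needs $s$ derivatives only in $L^q$, as long as $1/q<1/p+s/d$ [4, 6]. Deep ReLU networks of fixed width and depth $L$ attain the faster rate $L^{-2s/d}$ in the same range [19].

A network with intermediate readouts can adapt in a second way, because an input at which the target is already resolved can skip the remaining layers. Zhang, Shen, and Xu [23] constructed a single network whose readouts approximate the target at finer and finer scales. They used its error bound to decide when to stop, and later layers can be appended without changing earlier ones. Their bound is a global norm, so all inputs stop together. This leads to a local question. If each input may stop at its own layer, what average depth does a given accuracy require, and can one sequence of layers attain it for every accuracy?

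### 1.1 Main contributions

Let $g(x)\ge1$ bound the $s$-Hölder constant of $f$ at $x$. It may be infinite at singular points. Theorem 2.1 constructs a fixed-width ReLU network with two affine readouts at layer $\ell$, an approximation $\Phi_\ell$ and an error bound $\Delta_\ell$. In the case relevant to the uniform norm,

$$|f(x)-\Phi_\ell(x)|\le\Delta_\ell(x)\le C\|g\|_{L^{d/(3s)}}^{1/3}\,g(x)^{2/3}\,\ell^{-2s/d}\qquad\text{for all }x\text{ and }\ell .$$

Stopping when $\Delta_\ell(x)$ meets the tolerance gives uniform error $C\|g\|_{L^{d/(3s)}}T^{-2s/d}$ at average depth $T$. In $L^p$, the relevant norm is that of $L^q$ with $1/q=1/p+3s/d$.

Theorem 2.2 shows that this norm is sharp for every $g$, and that a common depth requires $1/q=1/p+s/d$. Local stopping thus triples the admissible value of $1/q-1/p$. For example, a piecewise $C^s$ function in the plane with finitely many rectifiable edges is approximated uniformly off its edges at the rate $T^{-s}$, as if the edges were absent (Corollary 2.3).

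Theorem 2.4 determines what is lost by keeping the layers fixed. If a new network may be built for each $T$, the sharp norm for uniform approximation is that of the Lorentz space $L^{d/(3s),\,d/(2s)}$. Consequently, some continuous targets admit the rate $T^{-2s/d}$ with rebuilt networks but with no single network of any fixed width.

Theorem 2.5 treats Hölder targets and an arbitrary input distribution $\mu$. Accuracy $\varepsilon$ on the whole cube costs average depth $\varepsilon^{-D/(2s)+o(1)}$, where $D$ is the Rényi dimension of $\mu$ of order $2/3$.

### 1.2 Related work

The starting point is the layer-wise theorem of [23]. It obtains geometric decay for Hölder targets by using sine neurons of unrestricted frequency. The ReLU construction in [24] has pointwise nonincreasing residuals. Huang, Pang, and Ye [11] prove sharp rates at all times for a single iterated ReLU layer. In these three works the depth is common to all inputs.

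**Rates at a prescribed depth.** The exponent $2s/d$ is established in [22, 13, 18, 19, 15]. Piecewise smooth targets are treated in [17], tree-based classes in [14], and inputs of low Minkowski dimension in [16]. Our table lookup uses the bit extraction of [3] and the division into blocks from [22]. The use of shifted grids to remove transition strips follows [13, 19].

**Adaptive approximation.** The pointwise Hölder constant is a maximal function of the kind studied in [7]. Refinement by thresholding goes back to [4], and encoding a tree with a bounded number of bits per node appears in [5]. A ReLU network traverses an address tree in [11], in time proportional to the size of the tree. We need a search in depth proportional to the square root of that size, which also returns a local error bound. Our hard target has coefficients satisfying a two-microlocal condition as in [12].

**Early exits.** Input-dependent depth is used in practice [9, 20], and generalization bounds in terms of expected depth appear in [10]. Our lower bounds start from the sign-pattern counting of [8, 2]. The order $2/3$ is the one that Arikan's guessing inequality [1] associates with the square root of a rank.

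Section 2 states the results. Section 3 derives them from four propositions, which are proved in Section 4. Section 5 lists open questions.

## 2. Main results

### 2.1 Notation

Let $\Omega=[0,1]^d$, fix $s>0$, and put $r=\lfloor s\rfloor+1$. Distances are taken in the maximum norm, and $B(x,t)=\{y\in\Omega:|y-x|<t\}$. We write $\|\cdot\|_q$ for the $L^q(\Omega)$ norm or quasi-norm, $\mathsf A_E$ for the average over $E$, and $h^*$ for the decreasing rearrangement of $h$. Unless stated otherwise, constants depend only on $d$, $s$, and the integrability exponents.

For a Borel function $f:\Omega\to[-1,1]$, define

$$\operatorname{osc}(f,E)=\inf_{\deg P<r}\ \sup_E|f-P|,\qquad f^\sharp(x)=\sup_{t>0}\,t^{-s}\operatorname{osc}(f,B(x,t)).$$

An *envelope* is a lower semicontinuous function $g:\Omega\to[1,\infty]$. We set

$$\mathcal F(g)=\{f:\ |f|\le1,\ f^\sharp\le g\}.$$

Since $B(x,t)\subseteq B(x',t+|x-x'|)$, the function $f^\sharp$ is lower semicontinuous. Every $f$ therefore has the envelope $\max\{1,f^\sharp\}$. The class $\mathcal F(1)$ is a ball of the Hölder–Zygmund space of order $s$.

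A *network* of width $W$ is an infinite sequence

$$V_0(x)=x,\qquad V_\ell=\mathrm{ReLU}\circ\mathcal A_\ell\circ V_{\ell-1},$$

where each affine map $\mathcal A_\ell$ has at most $W$ outputs. A *readout* at layer $\ell$ is a scalar affine function of $V_\ell$. A *stopping scheme* consists of two readouts $\Phi_\ell,G_\ell$ at each layer. It stops at

$$\tau(x)=\inf\{\ell\ge1:G_\ell(x)\le0\}$$

and returns $\Phi_\tau(x)=\Phi_{\tau(x)}(x)$. Its *average depth* is $\int_\Omega\tau$. The network itself must thus compute the decision to stop.

Let $W_0=W_0(d,s)$ be the width obtained in Section 4.2. A *certified network* for $f$ has width $W_0$, all weights and biases in $[-1,1]$, and readouts satisfying

$$|f(x)-\Phi_\ell(x)|\le\Delta_\ell(x)\le1\qquad\text{for all }x\in\Omega,\ \ell\ge1.$$

### 2.2 Main theorem and its consequences

**Theorem 2.1.** *Let $0<q<d/s$, put $\theta=sq/d$, and let $g\in L^q$ be an envelope. Every $f\in\mathcal F(g)$ has a certified network such that*

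$$\Delta_\ell(x)\le C\|g\|_q^{\theta}\,g(x)^{1-\theta}\,\ell^{-2s/d}\qquad\text{for all }x\in\Omega,\ \ell\ge1.\tag{2.1}$$

*Suppose that $1/q=1/p+3s/d$ with $1\le p\le\infty$. Then for every $T\ge2$ there is $\lambda>0$ for which the rule $\tau=\inf\{\ell:\Delta_\ell\le\lambda\ell^{1/p}\}$ satisfies*

$$\int_\Omega\tau\le T,\qquad\|f-\Phi_\tau\|_p\le C\|g\|_q\,T^{-2s/d}.\tag{2.2}$$

*This rule stops wherever $g$ is finite. For $p=\infty$, the error bound holds at every such point.*

Only the threshold $\lambda$ depends on $T$. To meet a tighter tolerance, one continues from the layer already reached.

#### 2.2.1 Optimality for every envelope

The next theorem allows arbitrary real weights. The norms of $g$ in it may be infinite.

**Theorem 2.2.** *For every envelope $g$ there is a continuous $f\in\mathcal F(g)$ with the following properties for all $W$ and $1\le p\le\infty$. Here $c>0$ depends only on $d,s,p,W$.*

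*(i) For each $L$, let $\phi_L$ be a readout at layer $L$ of some network of width $W$. Then*

$$\liminf_{L\to\infty}L^{2s/d}\|f-\phi_L\|_p\ge c\|g\|_{q_0},\qquad \frac1{q_0}=\frac1p+\frac sd .$$

*(ii) Fix a network of width $W$. For each $T$, choose any stopping scheme on it with average depth at most $T$. Then*

$$\limsup_{T\to\infty}T^{2s/d}\|f-\Phi_\tau\|_p\ge c\|g\|_q,\qquad\frac1q=\frac1p+\frac{3s}d .$$

Thus every member of $\mathcal F(g)$ admits the rate $T^{-2s/d}$ along a single network if and only if $g\in L^q$. For $p<\infty$, part (i) is also sharp, as one sees by taking $q=q_0$ in (2.1) and computing the $L^p$ norm.

#### 2.2.2 Targets with singular sets

**Corollary 2.3.** *Let $\Sigma\subset\Omega$ be nonempty and closed, and put $\rho(x)=\operatorname{dist}(x,\Sigma)$. Suppose that $|\{\rho\le t\}|\le Mt^{d-D}$ for all $t>0$, where $M\ge1$ and $D<2d/3$. Suppose also that $|f|\le1$ and*

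$$\operatorname{osc}(f,B(x,t))\le M\,(t/\rho(x))^s\qquad\text{for }0<t\le\rho(x).\tag{2.3}$$

*Then one certified network gives, for every $T\ge2$, average depth at most $T$ and error at most $C_{M,D}T^{-2s/d}$ at every point outside $\Sigma$.*

*Proof.* For $t>\rho(x)$, inequality (2.3) follows from $|f|\le1$. Hence $g=M\rho^{-s}$ is an envelope for $f$. Since $d-D>d/3$, we have $\int\rho^{-d/3}<\infty$. Apply Theorem 2.1 with $p=\infty$. ∎

Condition (2.3) allows jumps across $\Sigma$. In the plane, the corollary covers edges of box dimension below $4/3$, including the Koch curve. The threshold $2d/3$ is sharp under (2.3). Indeed, if $|\{\rho\le t\}|\ge ct^{d/3}$ for small $t$, then $\rho^{-s}\notin L^{d/(3s)}$, and Theorem 2.2(ii) applies.

#### 2.2.3 The cost of keeping earlier layers fixed

Define the Lorentz quasi-norm

$$[g]=\Big(\int_0^1u^{1/2}g^*(u)^{d/(2s)}\,du\Big)^{2s/d}.$$

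**Theorem 2.4.** *Let $g$ be an envelope.*

*(i) If $[g]<\infty$, then for each $f\in\mathcal F(g)$ and $T\ge1$ some certified network has a stopping scheme with average depth at most $T$ and $\|f-\Phi_\tau\|_\infty\le C[g]T^{-2s/d}$.*

*(ii) The function $f$ in Theorem 2.2 can be chosen to have the following further property. For each $T$, choose any network of width $W$ and any stopping scheme with average depth at most $T$. Then*

$$\liminf_{T\to\infty}T^{2s/d}\|f-\Phi_\tau\|_\infty\ge c[g],\qquad c=c(d,s,W)>0.$$

For example, $g(x)=(x_1\log(e/x_1))^{-3s/d}$ has $[g]<\infty$ and $\|g\|_{d/(3s)}=\infty$. Rebuilt networks approximate the corresponding $f$ uniformly at the rate $T^{-2s/d}$. By Theorem 2.2(ii), no single network of fixed width does so, even if all its readouts are chosen again for each $T$.

#### 2.2.4 General input distributions

The dyadic cubes of level $j$ have side $2^{-j}$. We assign their faces so that they form nested partitions of $\Omega$. For a Borel probability measure $\mu$ on $\Omega$, let

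$$Z_j=\sum_{Q\text{ of level }j}\mu(Q)^{2/3}.$$

**Theorem 2.5.** *Every $f\in\mathcal F(1)$ has a certified network such that, for all $j\ge1$, the rule $\tau=\inf\{\ell:\Delta_\ell\le3\cdot8^s2^{-js}\}$ stops at every point of $\Omega$ and satisfies*

$$\int\tau\,d\mu\le C(jZ_j)^{3/2}.$$

*Conversely, for each $W$ there is $c=c(d,s,W)>0$ with the following property. For every $j\ge1$ there is $f\in\mathcal F(1)$ such that every stopping scheme of width $W$ with error at most $c2^{-js}$ $\mu$-almost everywhere has*

$$\int\tau\,d\mu\ge c(Z_j/j)^{3/2}.$$

The Rényi dimension of order $2/3$ is $D=\lim_j 3j^{-1}\log_2Z_j$. When it exists, accuracy $\varepsilon$ costs average depth $\varepsilon^{-D/(2s)+o(1)}$. If the binary digits of the input are independent and equal to one with probability $b\in(0,1)$, then $D=3d\log_2(b^{2/3}+(1-b)^{2/3})$. This tends to zero with $b$, although $\mu$ has full support and a common depth must be of order $\varepsilon^{-d/(2s)}$.

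### 2.3 The translation modulus and coefficient precision

The translation modulus used in [23] cannot replace $f^\sharp$. For $d\ge2$, let $U$ be a dense union of open cubes whose sides satisfy $\sum_i t_i^{d-1}\le1/2$. The $L^1$ translation modulus of $\mathbf 1_U$ is $O(t)$, like that of the indicator of a ball. If a scheme stops almost everywhere, almost every point has a neighborhood on which its output is affine. An $L^\infty$ error below $1/2$ would force this output above $1/2$ on the whole neighborhood, because $U$ is open and dense. This is impossible, since $|\Omega\setminus U|\ge1/2$.

Our weights are bounded, but some of those near layer $\ell$ store on the order of $\ell$ digits. We assume exact arithmetic, as in [22, 19].

## 3. Proofs of the main theorems

### 3.1 Proof strategy

An informal count explains the exponent. The first $\ell$ layers can describe about $\ell^2$ cells. If the cells are distributed with density $w$, the error at $x$ is about $g(x)(\ell^2w(x))^{-s/d}$. At a common depth, only $w$ can be optimized. With local stopping we may also take $\ell=Tw(x)$, and the error becomes $T^{-2s/d}g(x)w(x)^{-3s/d}$.

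The upper bounds realize this count with adaptive dyadic trees. The lower bounds show that disjoint regions must share the capacity $\ell^2$, even when each has its own readouts.

### 3.2 Local errors, layer-wise realization, and shared capacity

For a dyadic cube $Q$ of level $j$, let $v_Q$ be its lowest corner and put $Q^*=\{x\in\Omega:\operatorname{dist}(x,Q)\le2^{-j}\}$. Then $Q\subseteq R$ implies $Q^*\subseteq R^*$.

**Proposition 3.1.** *Let $f\in\mathcal F(g)$. There are numbers $e(Q)$ and polynomials $P_Q$ of degree less than $r$, with $e(\Omega)=1$ and $P_\Omega=0$, such that*

$$|f(x)-P_Q(x)|\le2e(Q),\qquad e(Q)\le8^s|Q|^{s/d}g(x)\qquad\text{for }x\in Q^*.\tag{3.1}$$

*If $Q$ has level $j$ and parent $R$, then*

$$\frac{e(Q)}{e(R)}\in\{1,2^{-s}\},\qquad P_Q(x)=P_R(x)+c_0e(Q)\sum_{|\alpha|<r}k_\alpha\big(2^j(x-v_Q)\big)^\alpha\tag{3.2}$$

*with integers $|k_\alpha|\le C$. The constants $c_0,C$ depend only on $d,s$.*

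A *tree* is a finite set of dyadic cubes closed under taking parents. Its *leaves* are the maximal dyadic cubes that do not belong to it. They partition $\Omega$.

**Proposition 3.2.** *Let $f$ and $e$ be as in Proposition 3.1. For $k\ge1$, let $\mathcal T_k$ be a tree with $K_k$ cubes, all of level less than an integer $J_k\ge1$. There is a certified network for $f$ with the following property. If*

$$\ell\ge C\sum_{i\le k}\big(\sqrt{K_i}+J_i\big),$$

*then for each $x\in\Omega$ some leaf $Q$ of $\mathcal T_k$ satisfies $x\in Q^*$ and $\Delta_\ell(x)\le3e(Q)$.*

For the lower bounds, fix Borel probability measures $\mu_1,\dots,\mu_K$ on $\Omega$, a Borel function $f_0$, and a division of the indices into at most $m$ groups. Call $\sigma\in\{\pm1\}^K$ *decodable at depth $L$* if there are a network of width $W$ and one stopping scheme on it for each group such that

$$\sum_{k=1}^K\mu_k\big\{\tau\le L,\ \sigma_k(\Phi_\tau-f_0)>0\big\}\ge\frac{7K}8 .$$

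The $k$th term uses the scheme of the group containing $k$.

**Proposition 3.3.** *There are $c_W=c_W(d,W)>0$ and $K_0=K_0(d,W,m)$ such that, for $K\ge K_0$, at most a fraction $e^{-K/16}$ of the sign vectors are decodable at depth $c_W\sqrt K$.*

For a cube $R$ of level $n\ge1$, put $g_R=\min\{n,\inf_{R^*}g\}$. Let $g_n$ equal $g_R$ on each such $R$. By lower semicontinuity, $g_n$ increases pointwise to $g$.

**Proposition 3.4.** *For every envelope $g$ there is a continuous $f\in\mathcal F(g)$ such that, for all $W$ and $n$, the following holds for every real $\ell\ge\ell_0(f,W,n)$. Fix a network of width $W$ and a set $\mathcal R$ of cubes of level $n$. Suppose that each $R\in\mathcal R$ has its own stopping scheme on this network and a number $\varepsilon_R>0$ with*

$$\mathsf A_R(\tau)\le\ell,\qquad\mathsf A_R(|f-\Phi_\tau|)\le\varepsilon_R.$$

*Then*

$$\sum_{R\in\mathcal R}|R|\,(g_R/\varepsilon_R)^{d/s}\le C_W\ell^2,\tag{3.3}$$

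*where $C_W$ depends only on $d,s,W$.*

### 3.3 Completion of the proofs

**Proof of Theorem 2.1.**

*Step 1: Choose the trees.* Put $\eta_k=4^{-k}\|g\|_q^q$ and

$$\mathcal T_k=\{Q:|Q|^{1-\theta}e(Q)^q>\eta_k\}.$$

This set is closed under taking parents. Since $e\le1$ and $\eta_k\ge4^{-k}$, its cubes have level less than $Ck$. If $x\in Q\in\mathcal T_k$, then (3.1) gives $|Q|^{-1}\le Cg(x)^q/\eta_k$. Summing a geometric series at each point, we obtain

$$K_k=\int_\Omega\sum_{Q\in\mathcal T_k,\ Q\ni x}|Q|^{-1}\,dx\le C\|g\|_q^q/\eta_k=C4^k.$$

The conclusion of Proposition 3.2 therefore holds for $\mathcal T_k$ once $\ell\ge C2^k$.

*Step 2: Bound the error at each point.* Let $Q$ be a leaf of $\mathcal T_k$ and let $x\in Q^*$. The condition $Q\notin\mathcal T_k$ and (3.1) give

$$e(Q)^\theta\le\eta_k^{s/d}|Q|^{-(1-\theta)s/d},\qquad e(Q)^{1-\theta}\le C|Q|^{(1-\theta)s/d}g(x)^{1-\theta}.$$

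Their product is $e(Q)\le C2^{-2ks/d}\|g\|_q^\theta g(x)^{1-\theta}$. Taking the largest admissible $k$ proves (2.1). If no $k$ is admissible, then $\ell\le C$, and (2.1) follows from $\Delta_\ell\le1\le g$.

*Step 3: Stop.* Put $w=g^q/\|g\|_q^q$ and $\beta=1/p+2s/d=(1-\theta)/q$. With $C_1$ the constant in (2.1), that estimate reads

$$\ell^{-1/p}\Delta_\ell\le C_1\|g\|_q\,(w/\ell)^\beta.$$

Take $\lambda=C_1\|g\|_q(T/2)^{-\beta}$. Then $\tau\le1+Tw/2$, so $\int\tau\le T$. Moreover, $|f-\Phi_\tau|\le\lambda\tau^{1/p}$ pointwise. Hence $\|f-\Phi_\tau\|_p\le\lambda T^{1/p}$, which proves (2.2). ∎

**Proof of Theorem 2.2.** Take $f$ from Proposition 3.4 and fix $n$. By monotone convergence, it suffices to prove both bounds with $g_n$ in place of $g$ and with $c$ independent of $n$.

For (i), use $\tau\equiv L\ge\ell_0$. Let $\varepsilon$ be the step function with values $\varepsilon_R=\mathsf A_R|f-\phi_L|$. These are positive, since otherwise (3.3) would hold with an arbitrarily small $\varepsilon_R$. The inequalities of Hölder and Jensen give

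$$\|g_n\|_{q_0}\le\|g_n/\varepsilon\|_{d/s}\,\|\varepsilon\|_p\le(C_WL^2)^{s/d}\|f-\phi_L\|_p.$$

For (ii), let $A$ be any finite number larger than the upper limit. If there is none, there is nothing to prove. Choose $i_0$ with $2^{i_0}\ge\ell_0$ such that, for $i\ge i_0$, the scheme for $T=2^i$ has error at most $A2^{-2is/d}$. Denote its stopping time by $\tau_i$ and its pointwise absolute error by $E_i$.

*Step 1: Record the share of each cube.* For $R$ of level $n$, put

$$\rho_{R,i}=1+2^{-i}\mathsf A_R(\tau_i)+\frac{\mathsf A_R(E_i^p)}{(A2^{-2is/d})^p},$$

omitting the last term if $p=\infty$. Then $\sum_R|R|\rho_{R,i}\le3$, and

$$\mathsf A_R(\tau_i)\le2^i\rho_{R,i},\qquad\mathsf A_R(E_i)\le\varepsilon_{R,i}:=A2^{-2is/d}\rho_{R,i}^{1/p}.$$

Set $\nu=2+d/(sp)$ and $b_{R,i}=|R|(g_R/A)^{d/s}\rho_{R,i}^{-\nu}$, so that

$$|R|(g_R/\varepsilon_{R,i})^{d/s}=(2^i\rho_{R,i})^2\,b_{R,i}.\tag{3.4}$$

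The integer $k(R,i)=\lceil\log_2(2^i\rho_{R,i})\rceil$ lies between $i$ and $i+nd+2$.

*Step 2: Compare different budgets at one depth.* Fix $k\ge i_0$. For each $R$, let $i(R)$ be the largest $i$ with $k(R,i)=k$, and discard $R$ if there is none. All the schemes use the same network. We may therefore apply (3.3) with $\ell=2^k$, using scheme $i(R)$ on $R$. By (3.4),

$$\sum_Rb_{R,i(R)}\le4C_W.$$

If $i<i(R)$ and $k(R,i)=k$, then $\rho_{R,i}\ge2^{i(R)-i-1}\rho_{R,i(R)}$. Since $\nu\ge2$, summing a geometric series gives

$$\sum_{(R,i):\,k(R,i)=k}b_{R,i}\le12C_W.$$

*Step 3: Average over the budgets.* For the first $nd+2$ indices $i\ge i_0$, at most $2(nd+2)$ values of $k$ occur. One of these indices thus satisfies $\sum_Rb_{R,i}\le24C_W$. Since $q=d/(s(1+\nu))$, Hölder's inequality gives

$$\sum_R|R|(g_R/A)^q=\sum_Rb_{R,i}^{\frac1{1+\nu}}\big(|R|\rho_{R,i}\big)^{\frac\nu{1+\nu}}\le(24C_W)^{\frac1{1+\nu}}\,3^{\frac\nu{1+\nu}}.$$

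Hence $A\ge c\|g_n\|_q$. ∎

**Proof of Theorem 2.4.** For (i), fix $0<\varepsilon<1$ and let $\mathcal T_k$ consist of the cubes of level less than $k$ with $3e(Q)>\varepsilon$. Apply Proposition 3.2 and stop when $\Delta_\ell\le\varepsilon$. Put

$$U_j=\{3\cdot8^sg>\varepsilon2^{js}\},\qquad m_j=|U_j|,\qquad b_j=2^{jd/2}m_j^{3/2}.$$

Note that $m_0=b_0=1$. By (3.1), a cube of level $j$ with $3e(Q)>\varepsilon$ has $Q^*\subseteq U_j$. Hence $K_{k+1}\le\sum_{j\le k}2^{jd}m_j$. Also, a leaf of $\mathcal T_k$ with $3e(Q)>\varepsilon$ has level $k$, so only inputs in $U_k$ continue past the layers needed for $\mathcal T_k$. It follows that

$$\int\tau\le C\sum_{k\ge0}m_k\Big(k+1+\sum_{j\le k}2^{jd/2}m_j^{1/2}\Big).$$

We have $m_k=2^{-kd/3}b_k^{2/3}$ and

$$m_k2^{jd/2}m_j^{1/2}=2^{-(k-j)d/3}b_j^{1/3}b_k^{2/3}\le2^{-(k-j)d/3}(b_j+b_k).$$

Summing these bounds and using $b_0=1$, we obtain

$$\int\tau\le C\sum_jb_j\le C\int_0^\infty\big|\{(g/\varepsilon)^{d/(2s)}>t\}\big|^{3/2}dt\le C([g]/\varepsilon)^{d/(2s)}.$$

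Take $\varepsilon=C'[g]T^{-2s/d}$ with $C'$ large. If this number is at least one, stop at the first layer instead.

For (ii), take $f$ from Proposition 3.4, fix $n$, and let $T\ge\ell_0$. Let $\varepsilon>\|f-\Phi_\tau\|_\infty$, and let $h$ equal $T+\mathsf A_R(\tau)$ on each cube $R$ of level $n$. Then $\int h\le2T$. For $0<u<1/2$, the cubes on which $h\le h^*(u)$ and $g_n\ge g_n^*(2u)$ have total measure at least $u$. Applying (3.3) to them gives

$$u\,\big(g_n^*(2u)/\varepsilon\big)^{d/s}\le C_Wh^*(u)^2.$$

Take square roots and integrate in $u$. This gives $([g_n]/\varepsilon)^{d/(2s)}\le C\sqrt{C_W}\,T$. Let $T\to\infty$ and then $n\to\infty$. ∎

**Proof of Theorem 2.5.** At stage $k$, select each cube $R$ whose level $j$ lies in $[1,2^k]$ and which satisfies $\mu(R)^{2/3}\ge j^3Z_j4^{-k}$. At most $4^k/j^3$ cubes of level $j$ are selected. For each selected $R$, put into $\mathcal T_k$ all cubes $Q$ of smaller level with $Q^*\cap R\ne\emptyset$. Add all cubes of volume greater than $4^{-k}$. This gives a tree with

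$$K_k\le C4^k\Big(1+\sum_{j\ge1}j^{-2}\Big),\qquad J_k=2^k.$$

Apply Proposition 3.2. The added cubes ensure that every input stops. If $x$ lies in a selected cube $R$ of level $j$, every leaf $Q$ with $x\in Q^*$ has level at least $j$, and hence $e(Q)\le8^s2^{-js}$. A cube of positive mass is selected as soon as $2^k\ge j^{3/2}Z_j^{1/2}\mu(R)^{-1/3}$. Therefore

$$\int\tau\,d\mu\le Cj^{3/2}Z_j^{1/2}\sum_R\mu(R)^{2/3}=C(jZ_j)^{3/2}.$$

For the converse, order the masses at level $j$ as $\pi_1\ge\pi_2\ge\cdots$. Since $\sum_{k\le2^{jd}}1/k\le Cj$, some $k$ satisfies $k\pi_k^{2/3}\ge cZ_j/j$. Among the $k$ heaviest cubes, choose $K\ge2^{-d}k$ whose indices $2^jv_Q$ agree modulo two. Take $m=1$ in Proposition 3.3. If $K<K_0$, the claim follows from $\tau\ge1$.

Otherwise, let $\psi$ be a smooth function supported in $(-1/2,3/2)^d$ and equal to one on $[0,1]^d$. For small $c'>0$, the sums

$$f_\sigma=c'2^{-js}\sum_Q\sigma_Q\,\psi(2^j(\cdot-v_Q))$$

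over the chosen cubes belong to $\mathcal F(1)$, since their terms have disjoint supports. Apply Proposition 3.3 to the measures $\mu(\cdot\mid Q)$ and $f_0=0$, and choose $\sigma$ that is not decodable. A scheme with error below $c'2^{-js}$ returns the correct sign. Hence $\sum_Q\mu(\tau>c_W\sqrt K\mid Q)>K/8$, and

$$\int\tau\,d\mu\ge\tfrac18c_W\pi_kK^{3/2}\ge c(Z_j/j)^{3/2}.\qquad∎$$

## 4. Proofs of the auxiliary propositions

### 4.1 Local polynomials

**Proof of Proposition 3.1.** For a child $Q$ of $R$, set $e(Q)=2^{-s}e(R)$ if $\operatorname{osc}(f,Q^*)\le2^{-s}e(R)$, and $e(Q)=e(R)$ otherwise. Induction gives $\operatorname{osc}(f,Q^*)\le e(Q)$.

The second bound in (3.1) holds for $\Omega$ because $g\ge1$. In the first case of the definition, it passes from $R$ to $Q$. In the second case, let $j$ be the level of $Q$ and let $x\in Q^*$. Since $Q^*\subseteq B(x,4\cdot2^{-j})$,

$$e(Q)<2^s\operatorname{osc}(f,Q^*)\le8^s2^{-js}g(x).$$

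Suppose that $P_R$ satisfies (3.1), and let $\widehat P$ be a best approximation to $f$ on $Q^*$. Then $|\widehat P-P_R|\le3\cdot2^se(Q)$ on $Q$. By equivalence of norms, the coefficients of $\widehat P-P_R$ in the variable $y=2^j(x-v_Q)$ are at most $Ce(Q)$ in magnitude. Round them to multiples of $c_0e(Q)$ to define $P_Q$. Since $|y|\le2$ on $Q^*$, a small $c_0$ gives $|P_Q-\widehat P|\le e(Q)$ there. This proves (3.1) and (3.2). ∎

### 4.2 Realization in one network

In this section, a *block* is a finite ReLU network whose width, weights, and biases are bounded by a constant independent of its depth. Signed values are carried as differences of two neurons. Minima, maxima, and absolute values take bounded depth, and multiplication by $2^N$ takes depth $O(N)$. For $b\in\{0,1\}$ and $|y|\le D$,

$$by=\mathrm{ReLU}(y+Db-D)-\mathrm{ReLU}(-y+Db-D).\tag{4.1}$$

For an integer $a$, the indicators $\mathbf 1_{a=i}=\mathrm{ReLU}(1-|a-i|)$ can be produced for $i=0,1,\dots$ at bounded depth each. To do so, store $a-i$ and decrease it by one at each step.

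**Lemma 4.1.** *Fix $D\ge1$ and a finite set $\mathcal M$ of $m\times m$ matrices. Let $\xi_0,\dots,\xi_S\in[-D,D]^m$ satisfy $\xi_{k+1}=M_k\xi_k$ with $M_k\in\mathcal M$. Suppose that their first coordinates $0=\kappa_0\le\dots\le\kappa_S$ are multiples of $2^{-N}$, where $N\ge1$. Then a block of depth $O(\sqrt S+N)$ maps each $z\in2^{-N}\mathbb Z\cap[0,1)$ to $\xi_k$, where $k$ is the last index with $\kappa_k\le z$. The constants depend only on $D$ and $\mathcal M$.*

*Proof.* Put $B=\lceil\sqrt{S+1}\,\rceil$. Add the identity to $\mathcal M$ and repeat the last vector until there are $B^2$ vectors. Write the required index as $k=bB+a$ with $0\le a,b<B$. For multiples $\kappa$ of $2^{-N}$,

$$\chi(\kappa):=\min\{2^{-N},\mathrm{ReLU}(z-\kappa+2^{-N})\}=2^{-N}\mathbf 1_{\kappa\le z}.$$

By monotonicity,

$$b=2^N\sum_{i=1}^{B-1}\chi(\kappa_{iB}),\qquad a=2^N\sum_{i=1}^{B-1}\chi(\kappa_{bB+i}).\tag{4.2}$$

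The first formula computes $b$ in depth $O(B+N)$, because the factor $2^N$ is applied only once.

Encode each matrix by $|\mathcal M|$ bits, exactly one of which equals one. For each $i<B$, concatenate the codes of $M_{iB},\dots,M_{iB+B-2}$ into bits $\beta_1,\beta_2,\dots$, and put $w_i=\sum_t2\beta_t3^{-t}\in[0,1]$. In depth $O(B)$, load

$$(\xi_{bB},w_b)=\sum_{i<B}\mathbf 1_{b=i}\,(\xi_{iB},w_i).$$

The leading bit of a word $w$ is $\beta=\min\{1,\mathrm{ReLU}(3w-1)\}$, and the remaining word is $3w-2\beta$. Thus the code $(\beta_M)_{M\in\mathcal M}$ of the next matrix is read in bounded depth. By (4.1), the update $\xi\mapsto\sum_M\beta_MM\xi$ also has bounded depth.

We can therefore generate $\xi_{bB},\dots,\xi_{bB+B-1}$ successively in depth $O(B)$. Do this once to compute $a$ from (4.2). Then do it again and accumulate $\sum_i\mathbf 1_{a=i}\xi_{bB+i}=\xi_k$, using (4.1). ∎

**Proof of Proposition 3.2.** First fix one tree with $K$ cubes, all of level less than $J$. We construct a block of depth $O(\sqrt K+J)$ with outputs $\phi^-\le f\le\phi^+$ such that, for each $x$, some leaf $Q$ satisfies

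$$x\in Q^*,\qquad\phi^+(x)-\phi^-(x)\le6e(Q).\tag{4.3}$$

*Step 1: Write the tree as a linear recursion.* For a cube $Q$ of level $j\le J$, let $c_Q$ be the coefficient vector of $P_Q$ in the variable $2^j(x-v_Q)$. It is bounded, because $|P_Q|\le3$ on $Q$. Put

$$\zeta_Q=\big(|Q|,\ 2^{-j},\ 2^{j-J},\ v_Q,\ e(Q),\ c_Q\big).$$

By (3.2), passing from a parent to a child changes $\zeta$ by an invertible linear map. This map is determined by the position of the child, the ratio of the values of $e$, and the integers $k_\alpha$. It and its inverse therefore lie in a finite set depending only on $d,s$.

Traverse the tree and its leaves depth first, recording both downward and upward moves. Visit the children of each cube in the lexicographic order of their $d$ new binary digits. This gives cubes $Q_0,\dots,Q_S$ with $S=2^{d+1}K$, in which each leaf occurs once. Let $\kappa_k$ be the total volume of the leaves among $Q_0,\dots,Q_{k-1}$. Since $\kappa_{k+1}-\kappa_k$ is $0$ or $|Q_k|$, the vectors $\xi_k=(\kappa_k,\zeta_{Q_k})$ satisfy Lemma 4.1 with $N=Jd$.

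For $x'\in\Omega$, let $z(x')$ be the total volume of the cubes of level $J$ that precede the one containing $x'$ in the same order. If $k$ is the last index with $\kappa_k\le z(x')$, then $Q_k$ is the leaf containing $x'$. Off the grid hyperplanes, the binary expansion of $z(x')$ interleaves the first $J$ digits of the coordinates of $x'$.

*Step 2: Read the digits with bounded weights.* Put $\delta=2^{-J}/(4(d+1))$. For $u\in[0,1]$, define

$$u_0=u,\qquad u_j=\min\{u_{j-1},\,2^{1-j}-u_{j-1}\}=\operatorname{dist}(u,2^{1-j}\mathbb Z),\qquad1\le j\le J+1.$$

Suppose that $u_{J+1}\ge\delta$. Let $b_1,\dots,b_J$ be the first binary digits of $u$, and let $b_0=0$. For $1\le j\le J$, we have $|u_{j-1}-2^{-j}|\ge\delta$, and $u_{j-1}>2^{-j}$ exactly when $b_j\ne b_{j-1}$. Hence

$$\delta b_j=\big|\,\delta b_{j-1}-\min\{\delta,\mathrm{ReLU}(u_{j-1}-2^{-j})\}\,\big|.$$

As with the phase in [23], the exact position is propagated separately from its rounding.

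Run these recursions for all coordinates of $x'$. Starting from $Z=0$, update $Z\mapsto2Z+\delta b$ for each digit $b$ in interleaved order. The result is $\delta2^{Jd}z(x')$, and the factor $(\delta2^{Jd})^{-1}$ is bounded. A block of depth $O(J)$ thus computes all the distances $\operatorname{dist}(x_i',2^{-J}\mathbb Z)$. It also computes $z(x')$ whenever these distances are all at least $\delta$.

*Step 3: Evaluate the polynomial.* Suppose that this last condition holds and that $|x-x'|\le2^{-J}$. Lemma 4.1 returns $\zeta_Q$ for the leaf $Q\ni x'$, and $x\in Q^*$. Write

$$P_Q(x)=\sum_{|\alpha|<r}2^{J|\alpha|}\,c_{Q,\alpha}\big(2^{j-J}(x-v_Q)\big)^\alpha.$$

Apart from the factor $2^{J|\alpha|}$, each term is a product of boundedly many bounded numbers. Such a product is computed to accuracy $2^{-n}$ by a block of depth $O(n)$. This follows by polarization from Yarotsky's identity $u^2=u-\sum_{i\ge1}4^{-i}H^{\circ i}(u)$ on $[0,1]$, where $H(u)=2\min\{u,1-u\}$ [21]. Taking $n=2rJ+O(1)$ gives a value $\widetilde P$ with $|\widetilde P-P_Q(x)|\le2^{-sJ}\le e(Q)$. By (3.1),

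$$|f(x)-\widetilde P|\le3e(Q).\tag{4.4}$$

*Step 4: Remove the transition strips.* For $t=0,\dots,d$, apply Steps 2 and 3 with

$$x'=x^{(t)}=(1-2^{-J})x+4\delta t\,(1,\dots,1).$$

This point lies in $\Omega$ and is within $2^{-J}$ of $x$. Denote the computed values by $\widetilde P_t$ and $e_t$, and put

$$\pi_t=\delta^{-1}\sum_{i=1}^d\mathrm{ReLU}\big(2\delta-\operatorname{dist}(x_i^{(t)},2^{-J}\mathbb Z)\big).$$

This takes depth $O(J)$. Define

$$\phi^-=\max_t\big(\min\{1,\widetilde P_t-3e_t\}-2\pi_t\big),\qquad\phi^+=\min_t\big(\max\{-1,\widetilde P_t+3e_t\}+2\pi_t\big).$$

If $\pi_t\ge1$, the two terms with index $t$ enclose $[-1,1]$. If $\pi_t<1$, all the distances exceed $\delta$, and the two terms enclose $f(x)$ by (4.4). Thus $\phi^-\le f\le\phi^+$ everywhere.

In each coordinate, the $d+1$ shifts are equally spaced modulo $2^{-J}$, with spacing $4\delta$. At most one of them lies at distance less than $2\delta$ from the grid. Hence some $t$ has $\pi_t=0$, and this $t$ gives (4.3).

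*Step 5: Join the blocks.* Place the blocks for $\mathcal T_1,\mathcal T_2,\dots$ one after another, carrying $x$ throughout. Carry two further nonnegative values $\alpha,\beta$, initially zero. After each block, update

$$\alpha\leftarrow\max\{\alpha,1+\phi^-\},\qquad\beta\leftarrow\max\{\beta,1-\phi^+\},$$

keeping the old values until the new ones are available. Then $\alpha-1\le f\le1-\beta$ at every layer. The readouts $\Phi_\ell=(\alpha-\beta)/2$ and $\Delta_\ell=1-(\alpha+\beta)/2$ have the required properties.

Finally, let the integer $D$ bound all the parameters. Prepend a layer that makes $D$ copies of each input coordinate. Replace every neuron by $D$ copies, divide the weights by $D$, and supply the biases through $D$ neurons of constant value one. All parameters now lie in $[-1,1]$, and the width depends only on $d,s$. ∎

### 4.3 Counting the outcomes of stopping schemes

We use the following form of Warren's bound [2, Lemma 17]. For $M$ polynomials $p_i$ of degree at most $D$ in $P\le M$ real variables, the vector $(\mathbf 1_{p_i>0})_{i\le M}$ takes at most $2(2eMD/P)^P$ values. In particular, it takes at most $(4eMD)^P$ values for all $M,D,P\ge1$.

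**Proof of Proposition 3.3.** Put $L=\lfloor c_W\sqrt K\rfloor$ and fix points $x_1,\dots,x_K$. A network and its schemes determine a vector $v\in\{\pm1\}^K$, where $v_k=1$ exactly when $\tau(x_k)\le L$ and $\Phi_\tau(x_k)>f_0(x_k)$. We first bound the number $\Pi$ of possible vectors.

The first $L$ layers have $O(W^2L)$ parameters. Fix a point and one of the $2^{WL}$ ways of declaring each neuron active or inactive. Every preactivation then becomes a polynomial of degree at most $L$ in these parameters. The signs of all $KWL2^{WL}$ such polynomials determine the true activation patterns at all the points, by induction on the layer. The logarithm of the number of joint patterns is therefore at most $CW^2L(WL+\log(KWL))$.

Now fix a joint pattern. The $2KL$ numbers $G_\ell(x_k)$ and $\Phi_\ell(x_k)-f_0(x_k)$ are polynomials of degree at most $L+1$ in $O(mW^2L)$ hidden and readout parameters. Their signs determine $v$. A second application of Warren's bound gives

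$$\log\Pi\le CW^3L^2+C_{W,m}L\log K.$$

The first term does not involve $m$. Choosing $c_W$ small and then $K_0$ large makes $\log\Pi\le K/32$.

By Hoeffding's inequality, at most a fraction $e^{-K/8}$ of the sign vectors agree with a given $v$ in at least $3K/4$ positions. Now draw the points $x_k$ independently from the measures $\mu_k$. If $\sigma$ is decodable, its network makes at most $K/8$ sign errors in expectation. It thus makes at most $K/4$ errors with probability at least $1/2$. Averaging over the points, the fraction of decodable vectors is at most $2e^{K/32-K/8}$. This is at most $e^{-K/16}$ for large $K$. ∎

### 4.4 A target that is hard at every location and scale

**Proof of Proposition 3.4.**

*Step 1: Construct a random target.* Choose $\varphi\in C_c^\infty((0,1)^d)$ with $0\le\varphi\le1$ and $|\{\varphi=1\}|\ge1/2$. For $Q$ of level $j$, put $\varphi_Q=\varphi(2^j(\cdot-v_Q))$ and

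$$a_Q=c_12^{-js}\min\Big\{2^{js/2},\ \inf_{x\in\Omega}g(x)\big(1+2^j\operatorname{dist}(x,Q)\big)^{s/2}\Big\}.$$

With independent uniform signs $\sigma_Q$, let $f_j$ be the sum of $\sigma_Qa_Q\varphi_Q$ over level $j$, and let $f=\sum_{j\ge0}f_j$. Since $|f_j|\le c_12^{-js/2}$, the function $f$ is continuous, and $|f|\le1$ for small $c_1$.

Fix $x$ and $0<t\le1$. A cube of level $j$ that meets $B(x,t)$ has $a_Q\le c_1g(x)2^{-js}(1+2^jt)^{s/2}$. Use Taylor's theorem for the levels with $2^jt\le1$ and the supremum bound for the others. Since $r>s$,

$$\operatorname{osc}(f,B(x,t))\le Cc_1g(x)\Big(\sum_{2^jt\le1}2^{j(r-s)}t^r+\sum_{2^jt>1}2^{-js/2}t^{s/2}\Big)\le Cc_1g(x)t^s.$$

For $t>1$, the oscillation is at most $1\le g(x)t^s$. Thus a small $c_1=c_1(d,s)$ gives $f\in\mathcal F(g)$ for all choices of signs.

Fix $n$. There is $j_0\ge n$ such that, for $R$ of level $n$,

$$a_Q\ge c_12^{-js}g_R\qquad\text{whenever }Q\subseteq R\text{ has level }j\ge j_0.\tag{4.5}$$

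Indeed, $g\ge g_R$ on $R^*$. Outside $R^*$, the expression in the infimum is at least $2^{(j-n)s/2}$, which exceeds $n\ge g_R$ for large $j$.

*Step 2: Fix the signs.* A *configuration* consists of a nonempty set of cubes $R$ of level $n$ and a level $j_R\ge j_0$ for each of them. Let $\mathcal Q$ contain the subcubes of level $j_R$ in each of these $R$. They are disjoint, and their number is

$$K=\sum_R|R|2^{j_Rd}.$$

For $Q\in\mathcal Q$, let $\mu_Q$ be the uniform distribution on $\{\varphi_Q=1\}$, and group the cubes $Q$ according to $R$. Put $f_0=f-\sum_{Q\in\mathcal Q}\sigma_Qa_Q\varphi_Q$. This function is independent of $(\sigma_Q)_{Q\in\mathcal Q}$, and $f=f_0+\sigma_Qa_Q$ on the support of $\mu_Q$.

Condition on the other signs and apply Proposition 3.3 with $m=2^{nd}$. For $K\ge K_0$, the vector $(\sigma_Q)_{Q\in\mathcal Q}$ is decodable at depth $c_W\sqrt K$ with probability at most $e^{-K/16}$. This event is a projection of a Borel set, so it is measurable for the completed probability.

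At most $(2+\log_2K)^m$ configurations have a given value of $K$. By the Borel–Cantelli lemma, almost surely only finitely many configurations are decodable. Fix signs for which this holds for all $W$ and $n$.

*Step 3: Deduce (3.3).* For $R\in\mathcal R$, let $j_R$ be the largest integer with $c_12^{-j_Rs}g_R\ge32\varepsilon_R$. Then

$$(g_R/\varepsilon_R)^{d/s}\le C2^{j_Rd}.$$

The cubes with $j_R<j_0$ contribute at most $C2^{j_0d}$ to (3.3), which is at most $\ell^2$ if $\ell_0$ is large. The remaining cubes, if there are any, form a configuration and contribute at most $CK$.

On each remaining $R$, Markov's inequality shows that

$$\tau\le32\ell\qquad\text{and}\qquad|f-\Phi_\tau|<32\varepsilon_R$$

outside a set of measure at most $|R|/16$. At a point of the support of $\mu_Q$ where both hold, (4.5) gives $\sigma_Q(\Phi_\tau-f_0)>0$. Each $\mu_Q$ has density at most $2/|Q|$, so the exceptional sets have total mass at most $K/8$ under $\sum_Q\mu_Q$. The configuration is therefore decodable at depth $32\ell$.

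By Step 2, either $32\ell>c_W\sqrt K$, or $K$ is bounded in terms of $f,W,n$. In the second case, $K\le\ell^2$ once $\ell_0$ is large. In both cases (3.3) follows, with $C_W$ independent of $n$ and $g$. ∎

## 5. Conclusion

We have determined how the pointwise smoothness of a target governs the average depth of fixed-width ReLU networks. One network with bounded parameters gives $L^p$ error $C\|g\|_qT^{-2s/d}$ for all budgets, where $1/q=1/p+3s/d$, and this is optimal for every envelope $g$. The factor three has two sources: the placement of cells contributes one, and the quadratic growth of capacity with depth contributes two. All budgets draw on the same first layers, and this shared capacity separates a single network from a family of rebuilt ones.

Two questions remain open. The first concerns width and precision. We have not determined the sharp dependence on a growing width, or the corresponding law when each parameter has a fixed number of bits. The second concerns learning. Our error bounds are built from the local oscillations of the target, and it is not known whether bounds fitted to samples can attain the same average depth.
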